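\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\mathrel{\mathop:}=}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\T}{\mathsf T}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\D}{\mathbb D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\grad}{grad}

\title{\LARGE \bf Decoupled Path Following on $\mathsf{SO}(3)$\\
by Forward Complete Analytic Feedback}
\author{Claude}
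\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Near any smooth embedded closed curve in $\SO(3)$, a fully actuated rigid
body admits a feedback under which the transverse error evolves
independently of the motion along the curve. We determine when this exact
decoupling can be achieved by a static feedback that is real analytic on
the whole state space and has no finite escape time. It can if and only if
the curve is analytic and has the knot type of a closed regular precession
whose two frequencies differ in absolute value. The obstruction applies
even if decoupling is required only in an arbitrarily small neighborhood of
one periodic motion around the curve. It excludes every curve contained in
a ball, small circles included. The same knot types are exactly those that
a smooth feedback without finite escape time can decouple on the whole
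state space. For each such precession we give an explicit polynomial
feedback that decouples globally, attracts almost every state, and has
optimal degree up to a constant factor. For no curve can a globally
analytic static feedback make the transverse attitude coordinates obey a
linear equation, or the tangential coordinate an autonomous one.
\end{abstract}

\section{Introduction}

Many geometric attitude controllers are single formulas, often polynomial
in the rotation matrix and the angular velocity, that are valid at every
state~\cite{Kod89,CSM11}. Path-following controllers based on transverse
feedback linearization offer a different advantage: the error transverse to
the path obeys an equation in which the motion along the path does not
appear~\cite{NM08,NFM10}. Akhtar~\cite{Akh26} recently obtained such a
controller for every smooth embedded closed path in $\SO(3)$. It is defined
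on a tubular neighborhood, and even for a fiber of $\SO(3)\to\Sph^2$, where
its coordinates have a closed form, it stops at the cut locus.

We ask whether the two advantages can be combined, allowing arbitrary
tubular coordinates and nonlinear transverse dynamics. Multiplying the
controller of~\cite{Akh26} by a cutoff function gives a global feedback,
but one that is not analytic and that decouples only near the path. We show
that, for feedbacks without finite escape time, removing either defect
restricts the knot type of the path, and we identify the possible types.

The familiar topological obstructions concern convergence: they limit the
domain of attraction of an attitude~\cite{BB00} or of a
path~\cite{YLAC23a,YLAC23b}. Our obstruction assumes no convergence at all.
It is closer to the theory of noninteracting control, for which there are
local criteria~\cite{NS86}, and to the work on global invariant
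distributions~\cite{BK83,DCBT88} and global normal forms~\cite{Mag24}.
Second-order equations with an autonomous factor are studied locally
in~\cite{KT91}. For fiber paths, an autonomous transverse motion is
familiar from reduced-attitude control~\cite{BMS95,MHWH17}. We are not
aware of a global decoupling result for any other knot type, or of an
earlier restriction on the path that follows from analyticity alone
together with forward completeness.

The proof shows that a decoupling feedback hides a Riemannian flow on
$\SO(3)$, and then uses the classification of such flows~\cite{Car84}. The
methods come from the theory of foliations with a transverse
connection~\cite{Mol88,Wol89}. Global stability theorems for foliations
usually assume that the transverse geometry is complete; see,
e.g.,~\cite{BH84}. Here we know only that the closed loop is forward
complete, and the main technical step is to show that this suffices.

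We prove the following for static feedbacks defined at all states.
\begin{enumerate}
\item No analytic feedback produces linear transverse dynamics or an
autonomous tangential coordinate on any open set of states, so none
produces the closed loop of~\cite{Akh26}; see Theorem~\ref{thm:scalar}.

\item An analytic feedback that decouples a path locally decouples it
globally; see Proposition~\ref{prop:global}.

\item A forward complete analytic feedback decoupling a path exists exactly
when the path is an analytic precession knot
(Definition~\ref{def:precession}). The same knot types characterize global
decoupling by forward complete smooth feedback; see
Theorems~\ref{thm:necessity} and~\ref{thm:classification}.

\item Every closed regular precession with frequencies of unequal absolute
value has an explicit, globally decoupling, almost globally convergent
polynomial feedback whose degree has optimal order; see
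Theorem~\ref{thm:polynomial} and Proposition~\ref{prop:degree}.
\end{enumerate}

\section{Geometric Preliminaries and Dynamics}
\label{sec:prelim}

Let $Q\eqdef\SO(3)$, and write $[x]_\times y=x\times y$. We use the model
of~\cite{Akh26},
\begin{equation}
\label{eq:body}
\dot R=R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=\tau,
\end{equation}
with $J=J^T\succ0$ and state space $\T Q\cong Q\times\R^3$. Throughout, a
\emph{feedback} is a smooth map $\tau=\kappa(R,\Omega)$ defined on
\emph{all} of $\T Q$. It is \emph{analytic} if it is real analytic there,
\emph{polynomial} if it is polynomial in the entries of $R$ and $\Omega$,
and \emph{forward complete} if every closed-loop solution exists for all
$t\ge0$. Every smooth (analytic) second-order equation on $Q$ is the closed
loop of exactly one smooth (analytic) feedback.

Put $e\eqdef e_3$ and $E(\theta)\eqdef\exp(\theta[e]_\times)$. We identify
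$Q$ with $\Sph^3/\{\pm1\}$, writing unit quaternions as
$w_1+w_2\mathrm j$ with $w_1,w_2\in\mathbb C$ and letting the axis $e$
correspond to $\mathrm i$. The \emph{linear flow}
\begin{equation}
\label{eq:linear}
(w_1,w_2)\mapsto
(\mathrm e^{\mathrm ik_1\theta}w_1,\mathrm e^{\mathrm ik_2\theta}w_2),
\qquad k_1k_2\ne0,
\end{equation}
then descends to $R\mapsto E(m\theta)RE(n\theta)$, where $m=k_1+k_2$ and
$n=k_1-k_2$. The condition $k_1k_2\neq0$ reads $|m|\ne|n|$.

The foliation spanned by a nowhere vanishing vector field $X$ on a manifold
$M$ is a \emph{Riemannian flow} if $\T M/\R X$ carries a smooth metric that
is invariant under the linearized flow of $X$. We rely on three published
results.
\begin{enumerate}
\item[(F1)] For an analytic connection on a simply connected manifold, the
holonomy group at each point equals the local holonomy
group~\cite[Ch.~II, \S10]{KN63}.

\item[(F2)] The sphere $\Sph^3$ has no analytic foliation of codimension
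one~\cite{Hae58}.

\item[(F3)] Every Riemannian flow on $Q$ is mapped by a diffeomorphism of
$Q$ to the orbit foliation of a linear flow.
\end{enumerate}
Fact (F3) combines two classifications. By Carri\`ere~\cite{Car84}, see
also~\cite[App.~A]{Mol88}, a Riemannian flow on a closed oriented
three-manifold with finite fundamental group is either a Seifert fibration
or a lens-space quotient of~\eqref{eq:linear} with $k_1/k_2$ irrational. By
Geiges and Lange~\cite[\S\S4--5]{GL18}, every Seifert fibration of
$\Sph^3/\{\pm1\}$ is isomorphic to the quotient of~\eqref{eq:linear} for
some coprime nonzero integers $k_1,k_2$.

\noindent\textbf{Informal Problem Statement:}
For which closed attitude paths can one formula, free of singularities,
make the transverse error exactly insensitive to the motion along the path?
Section~\ref{sec:paths} makes this precise.

\section{Attitude Paths and Decoupling Feedbacks}
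\label{sec:paths}

A \emph{path} is a smooth embedded circle $\cC\subset Q$. It is
\emph{analytic} if it is an analytic submanifold. The symbol $\D$ denotes
an open disk centered at $0\in\R^2$.

\begin{definition}[Tubular coordinates]
\emph{Tubular coordinates} $(s,z)$ for $\cC$ are given by a smooth
diffeomorphism
\[
(\R\times\D)\big/\big((s,z)\sim(s+\ell,Hz)\big)\longrightarrow\cU
\]
onto an open set $\cU\subset Q$ that maps $\{z=0\}$ onto $\cC$. Here
$\ell>0$ and $H\in\SO(2)$.
\end{definition}

In such coordinates a closed loop takes the form
\[
\ddot s=a^\parallel(s,z,\dot s,\dot z),\qquad
\ddot z=a^\perp(s,z,\dot s,\dot z).
\]
In~\cite[Rem.~1]{Akh26}, $s$ is the arc length of the closest point and $z$
is the normal displacement in a parallel frame, so $H$ is determined by the
holonomy of the normal connection. The controller of that paper gives
$a^\perp=-k_pz-k_d\dot z$ and $a^\parallel=a^\parallel(s,\dot s)$. We ask
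for much less.

\begin{definition}[Decoupling]
\label{def:decouple}
A feedback \emph{decouples} $\cC$ if, in some tubular coordinates,
\begin{equation}
\label{eq:decouple}
\partial a^\perp/\partial s=0,\qquad \partial a^\perp/\partial\dot s=0
\end{equation}
on an open set of states whose projection to $Q$ contains $\cC$.
\end{definition}

The open set may be an arbitrarily thin neighborhood of one periodic motion
around $\cC$. The coordinates need not be analytic, and neither invariance
nor stability of the lifted path $\T\cC=\{z=\dot z=0\}$ is assumed.

For the global notion, a \emph{foliated chart} of a smooth line field $L$
is a chart $(x,y)\in I\times\D$, with $I$ an interval, in which
$\partial_x$ spans $L$.

\begin{definition}[Global decoupling]
A feedback \emph{globally decouples} $\cC$ if the line field
$\R\partial_s$ of some tubular coordinates extends to a smooth line field
$L$ on $Q$ such that, in every foliated chart and at all velocities, the
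closed loop satisfies an equation
\begin{equation}
\label{eq:factor}
\ddot y=b(y,\dot y).
\end{equation}
\end{definition}

The transverse coordinates of two foliated charts are locally related by
$y'=g(y)$. Hence the property that $\ddot y$ has zero derivative with
respect to $x$ and $\dot x$ does not depend on the chart.

\begin{definition}[Precession knots]
\label{def:precession}
For coprime integers $m,n$ with $|m|\ne|n|$, and $R_0\in Q$ with
$R_0e\ne\pm e$, let
\begin{equation}
\label{eq:precession}
\cC_{m,n}\eqdef\{E(m\theta)R_0E(n\theta):\theta\in\R\}.
\end{equation}
A path is a \emph{precession knot} if it is the image of some $\cC_{m,n}$
under a diffeomorphism of $Q$.
\end{definition}

The motion~\eqref{eq:precession} is a regular precession: the body spins
$n$ times about a body axis while that axis turns $m$ times about a spatial
one. The case $(m,n)=(0,1)$ is a fiber path of~\cite{Akh26}, and
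$\cC_{5,1}$ lifts to a pair of trefoils in $\Sph^3$.

\subsection{Problem Statement}

\begin{problem}
\label{prob:main}
Find all paths that are decoupled by some forward complete analytic
feedback, and all paths that are globally decoupled by some forward
complete smooth feedback.
\end{problem}

\section{Analytic Continuation of Decoupling}
\label{sec:analytic}

We begin by attaching a connection to each feedback. In a chart of $Q$,
write the closed loop as $\ddot q=a(q,\dot q)$ and set
\begin{equation}
\label{eq:Gamma}
\Gamma^k_{ij}(q)\eqdef
-\frac12\frac{\partial^2a^k}{\partial\dot q^i\partial\dot q^j}(q,0).
\end{equation}
A change of chart $q'=g(q)$ gives
$\ddot q'=Dg\,a+D^2g(\dot q,\dot q)$. Comparing the terms of order two in
$\dot q$ shows that~\eqref{eq:Gamma} transforms as a set of Christoffel
symbols. It therefore defines a torsion-free connection $\nabla^\kappa$ on
$Q$, which is analytic when $\kappa$ is. For a smooth function $y$ of the
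attitude, the quadratic Taylor term of $\ddot y$ at zero velocity is
$(\nabla^\kappa dy)(\dot R,\dot R)$.

\begin{lemma}[Parallel fields]
\label{lem:parallel}
Let $\kappa$ be analytic and $O\subset Q$ be nonempty, open and connected.
Then $O$ carries no $\nabla^\kappa$-parallel plane field, and every
$\nabla^\kappa$-parallel line field on $O$ extends to an analytic parallel
line field on $Q$.
\end{lemma}

\begin{proof}
Lift the connection to $\Sph^3$, and lift a parallel line or plane field to
one component of the preimage of $O$. Its value at a point is invariant
under the local holonomy group, hence under the holonomy group by (F1).
Parallel transport thus extends it to a parallel field on $\Sph^3$. The
extension is analytic, since transport along the rays of a chart solves an
analytic differential equation.

A plane field that is parallel for a torsion-free connection is involutive.
By (F2), there is none on $\Sph^3$, which proves the first claim. For a
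line field, compare the extension with its image under the antipodal map.
Both are parallel, so they agree everywhere or nowhere. In the second case
they would span a parallel plane field. Hence they agree, and the extension
descends to $Q$.
\end{proof}

The first part of the lemma already rules out the closed loop
of~\cite{Akh26}, for every path and without any completeness assumption.

\begin{theorem}[No analytic normal form]
\label{thm:scalar}
Let $\kappa$ be an analytic feedback, and let $y$ be a smooth scalar
function with $dy\neq0$ on an open subset of $Q$. There is no nonempty open
set of states on which $\ddot y$ is a function of $(y,\dot y)$, and none on
which $\ddot y$ is affine in the velocity. In particular, in any tubular
coordinates of any path, neither $\ddot s=a^\parallel(s,\dot s)$ nor
$\ddot z=A_0z+A_1\dot z$, with matrices $A_0,A_1$, holds on a nonempty open
set of states.
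\end{theorem}

\begin{proof}
At a fixed attitude, $\ddot y$ is an analytic function of the velocity. In
the first case, its derivatives in the directions of $\ker dy$ vanish on an
open set of velocities, hence at all velocities. In the second case, the
same holds for all its second derivatives. In both cases
$\nabla^\kappa dy$ is a multiple of $dy\otimes dy$ on an open set of
attitudes. There $\ker dy$ is a parallel plane field, contradicting
Lemma~\ref{lem:parallel}.
\end{proof}

This leaves the possibility that the two transverse coordinates jointly
obey a nonlinear autonomous equation. If they do so near the path, the
equation extends to all of $Q$.

\begin{proposition}[Local decoupling is global]
\label{prop:global}
If an analytic feedback decouples $\cC$, then it globally decouples $\cC$,
and $\cC$ is analytic.
\end{proposition}

\begin{proof}
Although the tubular coordinates are only smooth, they act linearly on
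velocities. The left-hand sides of~\eqref{eq:decouple} are therefore
analytic in $(\dot s,\dot z)$ for fixed $(s,z)$. Since $\cC$ is compact, we
may shrink $\D$ so that~\eqref{eq:decouple} holds on all of $\T\cU$.
By~\eqref{eq:Gamma}, $\Gamma^{z_i}_{sj}=0$ for $i=1,2$ and every index $j$.
Thus $\R\partial_s$ is parallel on $\cU$, and
Lemma~\ref{lem:parallel} extends it to an analytic line field $L$ on $Q$.

Cover $Q$ by analytic foliated charts of $L$. In each chart, the
derivatives of $\ddot y$ with respect to $x$ and $\dot x$ are analytic
functions of the state. If they vanish over an open subset of the chart,
they vanish over the whole chart. They vanish over $\cU$, and $Q$ is
connected, so~\eqref{eq:factor} holds in every chart. Finally, $\cC$ is a
compact leaf of $L$ and hence analytic.
\end{proof}

\section{Transverse Holonomy and Knot Type}
\label{sec:holonomy}

In this section $\kappa$ is a forward complete smooth feedback that
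globally decouples $\cC$, with line field $L$. The leaves near $\cC$ stay
at a constant value of $\|z\|$. We use the closed loop to spread this
property over $Q$, in the form of an invariant transverse metric.

The field $L$ is spanned by a nowhere vanishing vector field $X$.
Otherwise, a unit generator of its lift to $\Sph^3$, written in the body
frame, would be an odd map $\Sph^3\to\Sph^2$, contrary to the Borsuk--Ulam
theorem. Let $\psi_s$ be the flow of $X$. It induces a fiberwise linear
flow $h_s$ on the bundle
\[
\pi:\cN\eqdef\T Q/L\to Q.
\]
Let $W$ be the generator of $h_s$. Fix a metric on $\cN$ and a one-form
$\alpha$ on $Q$ with $\alpha(X)=1$. Each $\zeta\in\cN$ has a unique
representative $\hat\zeta\in\ker\alpha$. Let $Z(\zeta)$ be the image, under
the projection $\T Q\to\cN$, of the closed-loop vector field at
$\hat\zeta$, and let $\chi_t$ be the local flow of $Z$.

A \emph{flow box} is a foliated chart with $X=\partial_x$. It gives
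coordinates $(x,y,v)$ on $\cN$, with $v=\dot y$. If
$\alpha=dx+\alpha_0(x,y)\,dy$, then~\eqref{eq:factor} gives
\[
W=\partial_x,\qquad
Z=-(\alpha_0v)\,\partial_x+v\,\partial_y+b(y,v)\,\partial_v.
\]
Two facts follow. First, the class $\zeta(t)=[\dot R(t)]$ of a closed-loop
solution satisfies
\begin{equation}
\label{eq:projected}
\dot\zeta=Z(\zeta)+\sigma(t)W(\zeta),\qquad
\sigma\eqdef\alpha(\dot R).
\end{equation}
Second, $[W,Z]=\varrho W$ for a smooth function $\varrho$ on $\cN$.
Integrating this relation along each of the two flows yields
\begin{align}
dh_s\,Z(\zeta)&=Z(h_s\zeta)
-\Big(\int_0^s\varrho(h_r\zeta)\,dr\Big)W(h_s\zeta),
\label{eq:hZ}\\
d\chi_t\,W(\zeta)&=\lambda_t(\zeta)\,W(\chi_t\zeta),
\label{eq:chiW}
\end{align}
where $\lambda_t(\zeta)\eqdef\exp\int_0^t\varrho(\chi_r\zeta)\,dr>0$.

The flow $\chi_t$ describes the transverse motion when the tangential
velocity is held at zero. It is not the closed-loop flow, so its existence
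for all forward time requires proof.

\begin{lemma}[Transport of bounded orbits]
\label{lem:transport}
Let $K\subset\cN$ be compact and $h$-invariant. Then $\chi_t$ is defined on
$K$ for all $t\ge0$. For $\zeta\in K$ and $s\in\R$,
\begin{equation}
\label{eq:commute}
\chi_t(h_s\zeta)=h_{\theta}(\chi_t\zeta),\quad
\theta=\theta(t,s,\zeta)\eqdef\int_0^s\lambda_t(h_r\zeta)\,dr,
\end{equation}
and $s\mapsto\theta(t,s,\zeta)$ is an increasing bijection of $\R$.
\end{lemma}

\begin{proof}
Let $T>0$ be the supremum of the times $t$ for which $\chi_t$ is defined on
all of $K$. For $t<T$, \eqref{eq:chiW} gives~\eqref{eq:commute}, and
$\theta$ is onto because $\lambda_t$ has a positive minimum on $K$. Hence
$\chi_t(K)$ is $h$-invariant. It remains to prove $T=\infty$.

For $\zeta\in K$, let $R_\zeta$ be the closed-loop solution with initial
state $\hat\zeta$, and put
\[
\Lambda_t(\zeta)\eqdef[\dot R_\zeta(t)],\qquad
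\sigma_\zeta(t)\eqdef\alpha(\dot R_\zeta(t)).
\]
By forward completeness, both are continuous on $[0,\infty)\times K$. Fix
$t_1<T$ and consider the scalar equation
\[
\dot\beta=\sigma_\zeta(t)+\int_0^{\beta}\varrho(h_r\chi_t\zeta)\,dr,
\qquad\beta(0)=0.
\]
The set $\bigcup_{0\le t\le t_1}\chi_t(K)$ is compact and $h$-invariant, so
the integrand is bounded, uniformly in $r$, $t\le t_1$ and $\zeta$. By
Gr\"onwall's inequality, the solution $\beta(t,\zeta)$ exists and is
continuous and bounded on $[0,t_1]\times K$.

By~\eqref{eq:hZ}, the curve $t\mapsto h_{\beta(t,\zeta)}(\chi_t\zeta)$
solves~\eqref{eq:projected} with $\sigma=\sigma_\zeta$. It starts at
$\zeta$, so it equals $\Lambda_t(\zeta)$. Replacing $\zeta$ by $h_s\zeta$
and using~\eqref{eq:commute}, we obtain
\[
\Lambda_t(h_s\zeta)
=h_{\beta(t,h_s\zeta)+\theta(t,s,\zeta)}(\chi_t\zeta).
\]
The subscript is continuous in $s$ and tends to $\pm\infty$ with $s$, so it
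vanishes for some $s$. Therefore $\chi_t(K)\subset\Lambda_t(K)$ for all
$0\le t<T$. If $T$ were finite, all these sets would lie in the compact set
$\bigcup_{0\le t\le T}\Lambda_t(K)$. The trajectories of $Z$ starting in
$K$ would then extend beyond $T$ by a uniform time, a contradiction.
\end{proof}

\begin{lemma}[Bounded holonomy]
\label{lem:bounded}
The function $M(R)\eqdef\sup_{s\in\R}\big\|h_s|_{\cN_R}\big\|$ is bounded
on $Q$.
\end{lemma}

\begin{proof}
Since $H$ is orthogonal, $\|dz\|$ is an $h$-invariant norm over $\cC$.
Hence $M$ is finite on $\cC$. As $Q$ is connected and compact, it suffices
to show that every $R_*\in Q$ has a neighborhood $O$ such that, if $M$ is
finite at one point of $O$, then $M$ is bounded on $O$.

Take a flow box centered at $R_*$. For $(x,y)$ near $0$, $\|v\|\le1$ and
small $t$, the trajectory of $Z$ from $(x,y,v)$ stays over a compact part
of the box. Its $y$-component is
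\[
y+tv+t^2\epsilon(t,y,v),
\]
with $\epsilon$ smooth. Fix $t>0$ so small that $t\epsilon$ and
$t\,\partial_v\epsilon$ have norm less than $1/2$. As a function of $v$,
this component then has a uniformly invertible derivative. By the
contraction principle, it attains every value within $t/2$ of $y$ at some
$\|v\|<1$.

Put $P\eqdef\pi\circ\chi_t$. Wherever $P$ is defined, let
\[
B(\zeta):\cN_{\pi(\zeta)}\to\cN_{P(\zeta)}
\]
be its derivative along the fiber of $\cN$, taken modulo $L$. We have found
a neighborhood $O$ of $R_*$ with the following property. For all
$R,R'\in O$ there is $\zeta\in\cN_R$, with $\|v\|<1$, such that $P(\zeta)$
and $R'$ have the same $y$-coordinate in the box, and $B(\zeta)^{-1}$ is
bounded uniformly.

Suppose that $M(R)<\infty$ for some $R\in O$. The closure $K$ of the union
of the $h$-orbits through $\{\zeta\in\cN_R:\|v\|\le1\}$ is compact and
invariant. By Lemma~\ref{lem:transport}, $P$ is defined near $K$, so $B$ is
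bounded on $K$, and
$P(h_s\zeta)=\psi_{\theta(t,s,\zeta)}(P(\zeta))$. Differentiate this
identity with respect to $\zeta\in\cN_R$. The derivative of $\theta$
contributes only a multiple of $X$, so
\[
h_{\theta(t,s,\zeta)}\big|_{\cN_{P(\zeta)}}
=B(h_s\zeta)\circ h_s|_{\cN_R}\circ B(\zeta)^{-1}.
\]
Since $\theta$ takes every real value, $M(P(\zeta))$ is bounded uniformly
in $\zeta$. Passing from $P(\zeta)$ to $R'$ along $X$ inside the box
changes $M$ by a bounded factor. Thus $M$ is bounded on $O$.
\end{proof}

We next pass from a bound to a smooth invariant metric. Criteria of this
kind are known for foliated $G$-structures~\cite{Wol89}. We include a
direct proof based on Molino's lift to the transverse frame
bundle~\cite{Mol88}.

\begin{proposition}[Invariant transverse metric]
\label{prop:riemannian}
The foliation spanned by $X$ is a Riemannian flow.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the bundle of linear isomorphisms $p:\R^2\to\cN_R$. The
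flow $h_s$ acts on $\mathcal P$ by composition, with generator $Y_0$.
Lemma~\ref{lem:bounded} bounds both $h_s$ and its inverse $h_{-s}$. Hence
the \emph{saturation} of a relatively compact subset of $\mathcal P$, that
is, the union of the orbits meeting it, is relatively compact.

Applied to~\eqref{eq:factor}, formula~\eqref{eq:Gamma} defines a connection
on the disk $\D$ of each flow box, and changes of flow box preserve these
connections. The frame bundle of $\D$ thus carries six canonical, pointwise
independent vector fields: four fundamental and two standard horizontal
ones~\cite[Ch.~III]{KN63}. Over the box, $\mathcal P$ is the product of $I$
with this frame bundle. Lift the six fields so that their projections to
$Q$ lie in $\ker\alpha$. The lifts agree on overlaps and define fields
$Y_1,\dots,Y_6$ on $\mathcal P$. Together with $Y_0$ they span every
tangent space, and each $[Y_0,Y_i]$ is a multiple of $Y_0$. For
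$a\in\R^7$, let $G_a$ be the time-one map of $\sum_{i=0}^6a_iY_i$. Where
defined, it maps $Y_0$ to a multiple of $Y_0$.

Let $O$ be the saturation of a relatively compact open set meeting every
fiber of $\mathcal P$. Let $O'$ be the saturation of a relatively compact
open neighborhood of $\overline O$. Choose $\delta>0$ so small that
$a\mapsto G_a(p)$ is an embedding of $\{\|a\|<\delta\}$ for every
$p\in O'$, and that $\bigcup_{\|a\|\le\delta}G_{a}(\overline O)$ is a
compact subset of $O'$. Take a smooth $\rho\ge0$, compactly supported in
$\{\|a\|<\delta\}$, with $\rho(0)>0$. Define
\[
\phi(p)\eqdef\int_{\R^7}\rho(a)\,\mathbf 1_O\big(G_a(p)\big)\,da
\quad(p\in O'),
\]
and $\phi\eqdef0$ outside $O'$. This function has compact support in $O'$
and is positive on $O$. The substitution $p'=G_a(p)$ writes it as the
integral of a smooth kernel over $p'\in O$, so it is smooth. It is
invariant, because $G_a$ maps each orbit in $O'$ into a single orbit, on
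which $\mathbf 1_O$ is constant. Using the Haar measure of
$\mathrm{GL}(2)$ on the fibers $\mathcal P_R$, set
\[
\|\zeta\|_*^2\eqdef\int_{\mathcal P_R}\phi(p)\,\|p^{-1}\zeta\|^2\,dp,
\qquad\zeta\in\cN_R.
\]
This is a smooth positive definite metric. It is $h$-invariant because
$h_s$ preserves $\phi$ and commutes with the action of $\mathrm{GL}(2)$.
\end{proof}

We can now prove the main obstruction.

\begin{theorem}[Decoupling restricts the knot type]
\label{thm:necessity}
Suppose that a forward complete smooth feedback globally decouples $\cC$,
or that a forward complete analytic feedback decouples $\cC$. Then $\cC$ is
a precession knot.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:global} reduces the second case to the first. By
Proposition~\ref{prop:riemannian} and (F3), a diffeomorphism of $Q$ maps
$\cC$ to a closed orbit of $R\mapsto E(m\theta)RE(n\theta)$, for some real
$m,n$ with $|m|\ne|n|$. If this orbit is one of the circles
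$\{R:Re=\pm e\}$, it is a left translate of a path $\cC_{0,1}$. Otherwise
it lies on a torus $\{R_{33}=\mathrm{const}\}$, on which the flow is linear
with frequencies $(m,n)$. As the orbit is closed, $(m,n)$ is proportional
to a pair of coprime integers, and the orbit has the
form~\eqref{eq:precession}.
\end{proof}

\begin{corollary}[Paths in a ball]
\label{cor:ball}
Let $\cC$ lie in an open subset of $Q$ diffeomorphic to a ball. Then no
forward complete analytic feedback decouples $\cC$, and no forward complete
smooth feedback globally decouples it.
\end{corollary}

\begin{proof}
The preimage of $\cC$ in $\Sph^3$ consists of two circles in disjoint
balls, so their linking number is zero. Diffeomorphisms of $Q$ lift to
$\Sph^3$ and preserve this property. If the preimage of $\cC_{m,n}$ has two
components, they are orbits of~\eqref{eq:linear} with $w_1w_2\ne0$.
Normalizing $k_1,k_2$ to be coprime integers, their linking number is
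$\pm k_1k_2\ne0$. Hence $\cC$ is not a precession knot.
\end{proof}

The corollary covers every path that stays at an angle less than $\pi$ from
some attitude. An example is the classical coning motion
$E(\theta)R_0E(-\theta)$ with a small tilt $R_0$. The condition
$|m|\ne|n|$ is therefore essential.

\section{Closed-Form Precession Feedback}
\label{sec:construction}

We now show that Theorem~\ref{thm:necessity} is sharp. Fix a path
$\cC=\cC_{m,n}$ and the circle action
$\psi_\theta(R)\eqdef E(m\theta)RE(n\theta)$. With $r\eqdef R^Te$, define
\begin{equation}
\label{eq:split}
\begin{aligned}
\xi&\eqdef mr+ne, &\qquad \eta&\eqdef\frac{mr-ne}{m^2-n^2},\\
\sigma&\eqdef\eta^T\Omega, & u&\eqdef\Omega-\sigma\xi.
\end{aligned}
\end{equation}
The action is generated by $R[\xi]_\times$. Since $r$ and $e$ are unit
vectors, $\eta^T\xi=1$, and hence $\eta^Tu=0$. This identity splits the
velocity into a tangential rate $\sigma$ and a transverse part $u$ without
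dividing by any function of the state.

Let $c\eqdef R_{33}$ and
\[
f\eqdef(R_{13}+\mathrm iR_{23})^{\langle n\rangle}
(-R_{31}+\mathrm iR_{32})^{\langle-m\rangle},
\]
where $a^{\langle k\rangle}$ means $a^k$ for $k\ge0$ and $\bar a^{|k|}$ for
$k<0$. In Euler angles
$R=E(\varphi_1)\exp(\vartheta[e_2]_\times)E(\varphi_2)$,
\[
c=\cos\vartheta,\qquad
f=(\sin\vartheta)^{|m|+|n|}\,
\mathrm e^{\mathrm i(n\varphi_1-m\varphi_2)}.
\]
Both functions are invariant under the action. Let $c_0\in(-1,1)$ and
$f_0\ne0$ be their values at $R_0$. Because $m$ and $n$ are coprime,
$\cC=\{c=c_0,\ f=f_0\}$. Near $\cC$ the action is free, and its orbits are
the fibers of the submersion
\[
z\eqdef\big(c-c_0,\ \arg(f/f_0)\big).
\]
A local section $\Sigma$ of $z$ gives tubular coordinates
$(s,z)\mapsto\psi_s(\Sigma(z))$, with $\ell=2\pi$ and $H=I$.

Define the body gradient by $dU(R[\Omega]_\times)=\Omega^T\grad U$. For
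$\mu>0$, let
\begin{align}
U&\eqdef\tfrac12(c-c_0)^2+\mu\|\eta\|^2|f-f_0|^2,
\label{eq:U}\\
F&\eqdef\grad U-\mu\big(\eta^T\grad|f-f_0|^2\big)\eta.
\label{eq:F}
\end{align}
The factor $\|\eta\|^2$ is a positive function of $c$, and
$\grad c=e\times r$ is orthogonal to $\eta$. Therefore
$\eta^T\grad U=\mu\|\eta\|^2\eta^T\grad|f-f_0|^2$. Thus $F$ is the
orthogonal projection of $\grad U$ onto $\eta^\perp$. The factor
$\|\eta\|^2$ in~\eqref{eq:U} is what makes this projection polynomial.

\begin{lemma}[Critical orbits]
\label{lem:critical}
For all sufficiently small $\mu>0$, the critical set of $U$ consists of
four orbits, each nondegenerate in the transverse directions: the minimum
$\cC$, one saddle, and two maxima.
\end{lemma}

\begin{proof}
For $\mu=0$, the critical set consists of the circles $\{c=\pm1\}$ and the
torus $\{c=c_0\}$. For small $\mu$, all critical points lie near these
sets. On a disk transverse to either circle, $(c-c_0)^2$ has a
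nondegenerate maximum. It persists and gives exactly one critical orbit
nearby. Near the torus, put $\varphi\eqdef\arg(f/f_0)$, so that
\[
U=\tfrac12(c-c_0)^2
+\mu\|\eta\|^2\big(|f|^2+|f_0|^2-2|f||f_0|\cos\varphi\big),
\]
where $\|\eta\|$ and $|f|$ are smooth positive functions of $c$. Critical
points require $\varphi\in\{0,\pi\}$, and there $U_{c\varphi}=0$. Moreover,
$U_{\varphi\varphi}$ is positive at $\varphi=0$ and negative at
$\varphi=\pi$. For small $\mu$, on a fixed interval around $c_0$, we have
$U_{cc}>0$ and $U_c$ changes sign. Each of the two values of $\varphi$ thus
gives exactly one critical orbit.
\end{proof}

With a scalar tangential input $w$, we propose the torque
\begin{equation}
\label{eq:feedback}
\begin{aligned}
\tau=\Omega\times J\Omega
+J\big[\,&w\xi+\sigma(m\,r\times\Omega-n\,e\times u)\\
&-k_du-k_pF(R)\,\big].
\end{aligned}
\end{equation}
Its stability proof uses the total-energy method of~\cite{Kod89}, applied
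in a frame that follows the circle action.

\begin{theorem}[Polynomial global decoupling]
\label{thm:polynomial}
Let $\mu$ be as in Lemma~\ref{lem:critical} and let $k_p,k_d>0$. For every
continuous input $w(t)$, the torque~\eqref{eq:feedback} has the following
properties.
\begin{enumerate}
\item[(i)] All solutions exist for $t\ge0$, and $\dot\sigma=w$.
\item[(ii)] Equation~\eqref{eq:factor} holds in every foliated chart of the
orbits of $\psi$, with $b$ independent of $w$.
\item[(iii)] The state $(z,\dot z)=0$ is a locally exponentially stable
equilibrium of the transverse equation. Thus $\T\cC$ is invariant, and the
exponential estimate for $(z,\dot z)$ is uniform in $\sigma(0)$ and $w$.
\item[(iv)] Outside a null set of initial states that does not depend on
$w$, every solution eventually stays in the tubular domain and satisfies
$(z,\dot z)\to0$.
\end{enumerate}
In particular, $w=-k(\sigma-\sigma_{\rm ref})$, with constants $k>0$ and
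$\sigma_{\rm ref}$, gives a forward complete polynomial feedback of degree
at most $2(|m|+|n|)+3$ that globally decouples $\cC_{m,n}$.
\end{theorem}

\begin{proof}
Since $\dot r=r\times\Omega$, we have $\dot\eta^T\Omega=0$. Since $\xi$ is
a combination of $r$ and $e$, we have $r^T(e\times u)=r^T(e\times\Omega)$,
and hence
\begin{multline*}
\eta^T(m\,r\times\Omega-n\,e\times u)\\
=\frac{-mn}{m^2-n^2}
\big(e^T(r\times\Omega)+r^T(e\times\Omega)\big)=0.
\end{multline*}
Together with $\eta^Tu=\eta^TF=0$ and $\dot\xi=m\,r\times\Omega$, this
gives
\[
\dot\sigma=w,\qquad \dot u=-n\sigma\,e\times u-k_du-k_pF(R).
\]
Set $\theta(t)\eqdef\int_0^t\sigma$, $S\eqdef\psi_{-\theta}(R)$ and
$\omega\eqdef E(n\theta)u$. Under $\psi_\theta$, each of $r$, $\xi$,
$\eta$, $F$ is multiplied by $E(-n\theta)$. It follows that
\begin{equation}
\label{eq:reduced}
\dot S=S[\omega]_\times,\qquad \dot\omega=-k_d\omega-k_pF(S)
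\end{equation}
on the five-dimensional manifold
$\mathcal H\eqdef\{\eta(S)^T\omega=0\}$. As $F$ is bounded, this system is
complete, which proves (i).

System~\eqref{eq:reduced} contains neither $\sigma$ nor $w$, and it is
invariant under the circle action. In a flow box of the action,
$y(R(t))=y(S(t))$ for small $t$, and $(x,y,\dot y)$ are coordinates on
$\mathcal H$. So $\ddot y$ is a function of $(x,y,\dot y)$, and invariance
removes the dependence on $x$. This proves (ii).

Along~\eqref{eq:reduced}, $\omega^TF=\omega^T\grad U$, so
\[
\frac{d}{dt}\Big(\tfrac12\|\omega\|^2+k_pU(S)\Big)=-k_d\|\omega\|^2.
\]
By LaSalle's principle, every solution approaches $\{\omega=0,\ F=0\}$. If
$F=0$, then $\grad U$ is a multiple of $\eta$. As $\xi^T\grad U=0$ and
$\xi^T\eta=1$, it vanishes. Every solution therefore approaches one of the
four circles of equilibria given by Lemma~\ref{lem:critical}.

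At such an equilibrium, the Hessian of $U$ has kernel $\R\xi$. Modulo this
direction, the linearization of~\eqref{eq:reduced} is
\[
\ddot\delta+k_d\dot\delta+k_pA\delta=0,\qquad\delta\in\eta^\perp,
\]
where the symmetric invertible operator $A$ represents the Hessian on
$\eta^\perp$. This equation has no eigenvalue on the imaginary axis. On
$\cC$ we have $A\succ0$, which proves (iii). On the other three circles,
$A$ has a negative eigenvalue. They are normally hyperbolic with an
unstable direction, so their stable manifolds are null sets of
$\mathcal H$~\cite{HPS77}. The map from $(R,\Omega)$ to the initial value
$(S,\omega)=(R,u)$ is a submersion onto $\mathcal H$, and (iv) follows.

Finally, $\grad$ does not raise the degree of a polynomial in $R$. Hence
$F$ has degree at most $2(|m|+|n|)+2$. The other terms
of~\eqref{eq:feedback} have degree at most $5$.
\end{proof}

The rate $\sigma$ is freely assignable at every state, and it equals
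$\dot s$ on $\T\cC$. By Theorem~\ref{thm:scalar}, it cannot be the
derivative of an attitude coordinate on any open set. The next result shows
that the growth of the degree is unavoidable, even if decoupling is given
up.

\begin{proposition}[Degree lower bound]
\label{prop:degree}
Suppose that a polynomial feedback of degree $d$ leaves $\T\cC_{m,n}$
forward invariant, and that $R(t)$ approaches $\cC_{m,n}$ for all initial
states near some point of $\T\cC_{m,n}$. Then
\[
\max\{d,2\}\ge\tfrac12\max\{|m|,|n|\}-1.
\]
\end{proposition}

\begin{proof}
For an orbit $\cC'$ of $\psi$, we have
$\T\cC'=\{(R,\sigma\xi):R\in\cC',\ \sigma\in\R\}$. The closed loop is
tangent to this manifold if and only if
\[
\Big(J^{-1}\big(\kappa(R,\sigma\xi)-\sigma^2\xi\times J\xi\big)
-\sigma^2mn\,r\times e\Big)\times\xi=0
\]
for all $R\in\cC'$ and all $\sigma$. For fixed $\sigma$, the left-hand side
has degree at most $D\eqdef\max\{d,2\}+1$ in $R$. On the torus
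$\{c=c_0\}$, it is a combination of the characters
$\mathrm e^{\mathrm i(j_1\varphi_1+j_2\varphi_2)}$ with
$|j_1|,|j_2|\le D$. Two characters have the same frequency along
$\cC_{m,n}$ only if their indices differ by an integer multiple of
$(n,-m)$. If $2D<\max\{|m|,|n|\}$, these frequencies are all distinct, so
vanishing on $\cC_{m,n}$ implies vanishing on the torus. Then $\T\cC'$ is
invariant for every orbit $\cC'$ in the torus. These manifolds come
arbitrarily close to each point of $\T\cC_{m,n}$, which contradicts the
convergence assumption.
\end{proof}

Transporting~\eqref{eq:feedback} by diffeomorphisms completes the solution
of Problem~\ref{prob:main}.

\begin{theorem}[Classification]
\label{thm:classification}
Let $\cC$ be a path.
\begin{enumerate}
\item[(a)] Some forward complete analytic feedback decouples $\cC$ if and
only if $\cC$ is an analytic precession knot.
\item[(b)] Some forward complete smooth feedback globally decouples $\cC$
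if and only if $\cC$ is a precession knot.
\end{enumerate}
When it exists, the feedback can be chosen so that $\T\cC$ is invariant,
$(z,\dot z)=0$ is locally exponentially stable, and $(z,\dot z)\to0$ from
almost every initial state.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:global} and
Theorem~\ref{thm:necessity}. Conversely, let a diffeomorphism $\Theta$ map
$\cC_{m,n}$ onto $\cC$. It carries the closed loop of
Theorem~\ref{thm:polynomial} to a second-order equation on $Q$, and hence
to a feedback with all the stated properties. This proves (b). For (a), it
remains to make $\Theta$ analytic when $\cC$ is.

In arc-length parameters, Fourier approximation gives an analytic
diffeomorphism $\cC_{m,n}\to\cC$ that is $C^1$-close to the restriction of
$\Theta$. By isotopy extension, we may assume that this restriction is
itself analytic. By Cartan's extension theorem for closed analytic
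submanifolds of Euclidean space~\cite{Car57}, it extends to an analytic map
$\Theta_1:Q\to\R^{3\times3}$. Let $p_1,p_2,p_3$ be $c-c_0$ and the real and
imaginary parts of $f-f_0$. Their common zero set is $\cC_{m,n}$, and their
differentials have rank two there. Hadamard's lemma and a partition of
unity give
\[
\Theta=\Theta_1+p_1g_1+p_2g_2+p_3g_3
\]
with smooth $g_i:Q\to\R^{3\times3}$. Replace each $g_i$ by a $C^1$-close
polynomial and apply the analytic projection $A\mapsto A(A^TA)^{-1/2}$ onto
$Q$. The resulting map is analytic and agrees with $\Theta$ on
$\cC_{m,n}$. It is $C^1$-close to $\Theta$, so it is a diffeomorphism.
\end{proof}

\begin{remark}[Scope of the hypotheses]
Analyticity cannot be weakened to smoothness in (a). Multiply the
controller of~\cite{Akh26} by a cutoff that has compact support in $\T\cU$
and equals one near a periodic motion around $\cC$. The result decouples
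$\cC$, and it is forward complete because kinetic energy is conserved
outside a compact set. Exactness also matters, since polynomials
approximate that controller on compact sets. Forward completeness enters
the obstruction only through Lemma~\ref{lem:transport}, and we do not know
whether it can be omitted. We obtain polynomial feedbacks only for the
paths $\cC_{m,n}$ themselves, and we make no claim about dynamic feedback
or about coordinates $z$ that depend on the velocity.
\end{remark}

\section{Conclusions}

The local decoupling of~\cite{Akh26} is available for every closed attitude
path, but its linear closed loop is never produced by a static feedback
that is analytic at all states. The independence of the transverse dynamics
from the tangential motion can be kept by a forward complete analytic
feedback exactly for analytic precession knots. It can be extended to the
whole state space by a forward complete smooth feedback exactly for
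precession knots. For the precessions $\cC_{m,n}$, one polynomial formula
with degree of optimal order achieves both, together with almost global
convergence. For a small circle, neither is possible.

\end{document}
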